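# From nonlinear compression to stable latent dynamics: a quasi-optimality theorem for parabolic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned reduced models rely on a premise: if the states of a system can be compressed, then a small closed system of ODEs can follow them under time-dependent inputs. We prove this for nonlinear parabolic equations whose operator is Lipschitz continuous and, up to a shift, strongly monotone.

Suppose that the states lie within root-mean-square distance $\varepsilon$, in the energy norm, of a set of $2^n$ points, and that $J$ dyadic frequency bands resolve them to that accuracy. If $n$ exceeds a logarithmic threshold, there is an ODE model with $O(nJ)$ states and error $O(\varepsilon)$. It inherits the monotone structure of the equation and has a Lipschitz decoder. The constants do not depend on the dimension of the full model or on the geometry of its solution set. For models with these stability properties, the order $nJ$ cannot be improved.

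We also prove a worst-case bound and a converse. Under a mild regularity assumption, they show that stable latent ODEs and static compression have the same algebraic convergence exponent, for each individual model. Compressibility in the weaker norm of $L^2$ type does not suffice. The results concern the number of states, not the size or training of networks.

**Keywords:** Model order reduction; Latent dynamics; Neural ODEs; Monotone operators; Metric entropy; Random embeddings

## 1. Introduction

Model Order Reduction (MOR) replaces a high-fidelity (HF) model, with state $X(t)$ and input $u(t)$, by a system

$$
\dot x=f(x,u),\qquad x(0)=0,\qquad X(t)\approx g(x(t)),\qquad x(t)\in\mathbb R^d . \tag{1}
$$

Regazzoni, Dedè and Quarteroni [1] proposed to learn such systems from input-output data by means of Artificial Neural Networks (ANNs). In their experiments, a few latent states reproduce the outputs of models with thousands of unknowns. For a heat equation with time-dependent conductivities, they outperform a reduced basis of the same size. The method was later extended to whole fields [2].

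The approximation theorem of [1] keeps the number of states fixed, so it does not explain any reduction. The explanation suggested in [1, Sec. 4.1.3] is that variables which describe the state well should, together with the input, nearly determine their own evolution.

This step is not obvious. An autoencoder sees the true state at every instant, whereas (1) sees only the input. The components that the autoencoder discards can be amplified by an unbounded operator, and their effect accumulates in time. We ask when static compressibility implies the existence of a small, stable, closed model, and how many states this costs.

### 1.1. Projection-based MOR

For linear subspaces the question is classical. Galerkin methods for linear parabolic equations are quasi-optimal exactly when the $L^2$ projection is stable in the energy norm [3]. Their accuracy is limited by linear approximation of the solution set.

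Projection onto a nonlinear manifold can avoid this limit [4,5]. However, quasi-optimality estimates for tangent-space projection, such as [6], require a smooth manifold and involve its curvature. A small reconstruction error gives no such information.

### 1.2. Learning latent dynamics

The approximation theorems of [7,8] treat parametric problems. There the latent velocity can be written as a function of time and of finitely many parameters, which is no longer possible for arbitrary input signals. Signature models [9,10] do accept such signals, but their size is not tied to the compressibility of the particular solution set.

### 1.3. Random embeddings

The closest static result is due to Cohen, DeVore, Petrova and Wojtaszczyk [11]. They combined the Johnson–Lindenstrauss lemma [12] with Kirszbraun's theorem [13] to show that Lipschitz autoencoders in a Hilbert space attain the entropy numbers of a set. Our decoder is constructed as theirs is.

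Projecting a dynamical system by a generic or random linear map also has precedents: for attractors [14], for Lipschitz particle systems [15], and for contractive discrete-time systems [16]. Random sketches of linear reduced-basis problems are studied in [17]. Our mean-square argument follows the idea of instance optimality in probability [18]. The passage between monotone operators and contractions goes back to Zarantonello and Minty [19,20].

### 1.4. Original contributions and outline

A single random projection, followed by Gronwall's lemma, gives constants that grow with the stiffness of the model. We instead project each dyadic frequency band separately. This preserves the energy norm, its dual norm and the pairing between them, and hence it preserves monotonicity. We then extend the projected operator to a monotone operator on the whole latent space.

Under assumptions (A1)–(A3) below, we obtain the following.

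- A stable latent ODE matches any static compression in mean square, up to a constant and explicit resolution terms (Theorem 1). The Lipschitz constant of a given decoder enters only through a logarithm in the number of states (Corollary 1).
- A corresponding estimate holds uniformly over the inputs (Theorem 2).
- If the high frequencies decay algebraically, static compression determines the convergence exponent of the best stable latent ODEs (Corollary 2).
- The number of states in Theorem 1 has the optimal order among stable models (Theorem 3). The energy norm cannot be replaced by the weaker norm of $H$ (Theorem 4).

To our knowledge, this is the first quasi-optimality theorem for closed nonlinear reduced models of such equations that needs no geometric assumption on the solution set.

Sec. 2 gives the setting, Sec. 3 the construction and the error estimates, and Sec. 4 the lower bounds.

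## 2. Model reduction setting

### 2.1. The dynamical model

Let $V\subset H\subset V'$ be real Hilbert spaces, with a dense and compact embedding of $V$ in $H$. Finite dimensions are allowed. The three norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$, scaled so that $|v|\le\|v\|$.

There is a self-adjoint operator $\Lambda\ge1$ on $H$ with $\|v\|=|\Lambda v|$. Rounding its eigenvalues down to powers of two changes the norms by at most a factor of two. We may therefore assume that

$$
\|v\|^2=\sum_{j\ge0}4^j|\Pi_jv|^2,\qquad \|f\|_*^2=\sum_{j\ge0}4^{-j}|\Pi_jf|^2,
$$

where $\Pi_j$ projects onto the finite-dimensional *band* $H_j=\ker(\Lambda-2^j)$. We write $V_J=\bigoplus_{j<J}H_j$ and $Q_J=\sum_{j\ge J}\Pi_j$.

An input is a measurable function $u:[0,T]\to U=[0,1]^m$. The HF model is

$$
\dot X+B(X,u)=\omega X,\qquad X(0)=0, \tag{2}
$$

with $\omega\ge0$. Source terms are included in $B$, and a nonzero initial state in $V$ can be removed by translation.

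Let $\mathcal S$ be either $V$ or a closed ball of $V$ centred at zero. We assume that every input has a solution $X_u\in L^2(0,T;V)\cap H^1(0,T;V')$ with values in $\mathcal S$ almost everywhere. For constants $0<\mu\le M$ and $L\ge2$, and for all $X,Y\in\mathcal S$ and $u,u'\in U$, we assume:

- **(A1) Monotonicity:** $\langle B(X,u)-B(Y,u),X-Y\rangle\ge\mu\|X-Y\|^2$.
- **(A2) Continuity in the state:** $\|B(X,u)-B(Y,u)\|_*\le M\|X-Y\|$ and $\|B(0,u)\|_*\le M$.
- **(A3) Continuity in the input:** $\|B(X,u)-B(X,u')\|_*\le L(1+\|X\|)|u-u'|_\infty$.

These assumptions cover:

- Lipschitz ODEs, with $V=H$ and a single band;
- linear and quasilinear diffusion with a strongly monotone Lipschitz flux, including the heat equation of [1, Sec. 4.3];
- the Navier–Stokes equations on bounded domains in two or three dimensions, with forcing Lipschitz in $u$, provided the solutions stay in a ball of $V$.

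For a quasi-uniform finite element discretization of a second-order problem with mesh size $h$, the inverse inequality gives $Q_J=0$ for some $J=O(\log(1/h))$.

Unless stated otherwise, $C$ depends only on $m,\mu,M,\omega,T$. **If $\omega=0$, it is independent of $T$.**

### 2.2. Stable reduced models

One real variable can store arbitrarily many bits, so a count of states is most informative when paired with a stability requirement. We require the reduced model to have the structure of (2).

Given a diagonal matrix $D\ge I$ on $\mathbb R^d$, let $|x|$ be the Euclidean norm, and put $\|x\|=|D^{1/2}x|$ and $\|x\|_*=|D^{-1/2}x|$.

**Definition 1.** An *$A$-stable model* with $d$ states consists of such a matrix $D$, an equation

$$
\dot x+\beta(x,u)=\omega x,\qquad x(0)=0, \tag{3}
$$

with $\beta$ continuous, and a decoder $g:\mathbb R^d\to V$, such that for all $x,z,u$,

$$
\begin{aligned}
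(\beta(x,u)-\beta(z,u))\cdot(x-z)&\ge A^{-1}\|x-z\|^2, & \|\beta(0,u)\|_*&\le A,\\
\|\beta(x,u)-\beta(z,u)\|_*&\le A\|x-z\|, & \|g(x)-g(z)\|&\le A\|x-z\|.
\end{aligned}
$$

For functions of time we write $\|v\|_T^2=T^{-1}\int_0^T\|v\|^2dt$, and likewise $\|f\|_{*,T}$. We use $\|\cdot\|_T$ for scalar functions as well.

Let $x$ solve (3), and let $z$ satisfy $\dot z+\beta(z,u)=\omega z+r$. Testing the difference of the equations with $e=z-x$ gives

$$
\frac{d}{dt}|e|^2+A^{-1}\|e\|^2\le2\omega|e|^2+A\|r\|_*^2 .
$$

Hence, on any subinterval $[t_0,t_1]$ where both equations hold,

$$
\int_{t_0}^{t_1}\|e\|^2dt\le e^{2\omega T}\Big(A|e(t_0)|^2+A^2\int_{t_0}^{t_1}\|r\|_*^2dt\Big). \tag{4}
$$

Taking $z=0$, and arguing in the same way for (2), we obtain

$$
\|x_u\|_T\le A^2e^{\omega T},\qquad \|X_u\|_T+\sup_t|X_u(t)|\le C. \tag{5}
$$

When $\omega=0$, the last bound is independent of $T$ because $|X|\le\|X\|$.

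### 2.3. The best-approximation problems

We measure a nonnegative function $\varphi$ of the input by one of two criteria:

$$
\mathcal E(\varphi)=\Big(\int\varphi(u)^2\,\pi(du)\Big)^{1/2}\quad\text{(mean square)},\qquad
\mathcal E(\varphi)=\sup_{u\in\mathcal U}\varphi(u)\quad\text{(worst case)}.
$$

Here $\pi$ is any Borel probability measure on $L^2(0,T;U)$, and $\mathcal U$ is any nonempty set of inputs. By the energy estimate, the solutions depend continuously on $u$, so the integrands below are measurable. An empirical measure $\pi$ gives the full-state version of the training objective in [1].

The *error* of a reduced model is $\mathcal E(\|X_u-g(x_u)\|_T)$. We compare it with the static compression error

$$
q_n=\inf_{\mathcal N\subset V,\ \#\mathcal N\le2^n}\mathcal E\big(\|\operatorname{dist}_V(X_u(\cdot),\mathcal N)\|_T\big).
$$

This is the best accuracy obtainable by encoding each snapshot with $n$ bits, with full access to that snapshot. It is at most the corresponding entropy number of the reachable set. We also set

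$$
\eta_n=q_n+2^{-n},\qquad t_J=\mathcal E(\|Q_JX_u\|_T).
$$

## 3. Reduction strategy

We use three standard facts; see [21] for the last two.

- **(K)** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [13].
- **(JL)** Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries, and let $0<\epsilon<1$. On any fixed subspace of dimension at most two, $|\Gamma v\cdot\Gamma w-v\cdot w|\le\epsilon|v||w|$ for all $v,w$, except with probability $C_0e^{-c_0\epsilon^2k}$. The constants are absolute.
- **(G)** Let $W$ be a subset of the Euclidean unit ball, with Gaussian width $w(W)=\mathbb E\sup_{v\in W}\xi\cdot v$, where $\xi$ is a standard Gaussian vector. Then $\sup_{v\in W}|\Gamma v|\le2+w(W)/\sqrt k$, except with probability $e^{-k/2}$. This is the Chevet–Gordon inequality combined with Gaussian concentration.

### 3.1. Projecting band by band

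Fix integers $J\ge1$ and $n\ge\log_2(JL)$. Choose a set of at most $2^n$ points with compression error at most $\eta_n$. Replace each point by its metric projection onto the closed convex set $\mathcal S\cap V_J$, add the origin, and call the result $\mathcal N$.

This projection is nonexpansive and sends $X\in\mathcal S$ to $X-Q_JX$. Let $Y(t)$ be a nearest point of $\mathcal N$ to $X_u(t)$, with ties resolved in a fixed order. Then

$$
\mathcal E(\|X_u-Y\|_T)\le\eta_n+t_J. \tag{6}
$$

Let $U_n$ be a uniform grid in $U$ with spacing at most $2^{-n}/L$ and at most $(2^{n+1}L)^m$ nodes. Let $\phi_a$, $a\in U_n$, be its multilinear hat functions, and put

$$
\bar B(t)=\sum_a\phi_a(u(t))B(Y(t),a).
$$

Whenever $\phi_a(u)>0$, assumptions (A2) and (A3) give

$$
\|B(Y,a)-B(X,u)\|_*\le M\|X-Y\|+2^{-n}(1+\|X\|). \tag{7}
$$

The same bound therefore holds for $\bar B-B(X,u)$.

Let $P_j:H_j\to\mathbb R^k$ be Gaussian matrices as in (JL), and define

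$$
Pv=(P_j\Pi_jv)_{j<J}\in\mathbb R^{kJ},\qquad D=\operatorname{diag}(4^jI_k)_{j<J}.
$$

The map $P$ is defined on $V'$ and satisfies

$$
P\Lambda^2=DP,\qquad \mathbb E\|Pv\|^2\le\|v\|^2,\qquad\mathbb E\|Pf\|_*^2\le\|f\|_*^2. \tag{8}
$$

Set $\epsilon=\mu/(4M)$. Let $\Omega$ be the event that, for all $j<J$, $Y,Y'\in\mathcal N$ and $a\in U_n$, the conclusion of (JL) holds for $P_j$ on

$$
\operatorname{span}\{\Pi_j(Y-Y'),\ \Pi_j(B(Y,a)-B(Y',a))\}\quad\text{and on}\quad\operatorname{span}\{\Pi_jB(0,a)\}.
$$

There are at most $e^{Cn}$ such subspaces. We fix $k$ with $n\le k\le Cn$ such that $\mathbb P(\Omega)\ge3/4$ and $Je^{-k/2}\le1/4$.

### 3.2. Building the reduced model

Put $A_0=\max\{2,\,4/\mu,\,16M^2/\mu\}$.

**Proposition 1.** *For every $P\in\Omega$ there is an $A_0$-stable model on $\mathbb R^{kJ}$ such that, for all $Y\in\mathcal N$ and $u\in U$,*

$$
g(PY)=Y,\qquad \beta(PY,u)=\sum_a\phi_a(u)PB(Y,a). \tag{9}
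$$

**Proof.** Fix $a\in U_n$ and $Y,Y'\in\mathcal N$. Put $v=Y-Y'\in V_J$ and $f=B(Y,a)-B(Y',a)$. Summing over the bands gives

$$
(1-\epsilon)\|v\|^2\le\|Pv\|^2\le(1+\epsilon)\|v\|^2,\qquad\|Pf\|_*^2\le(1+\epsilon)\|f\|_*^2 .
$$

Different bands occupy different latent coordinates, so

$$
|Pf\cdot Pv-\langle f,v\rangle|\le\epsilon\sum_{j<J}|\Pi_jf||\Pi_jv|\le\epsilon\|f\|_*\|v\|\le\frac\mu4\|v\|^2 .
$$

Since $\epsilon\le1/4$, it follows that

$$
Pf\cdot Pv\ge\frac\mu2\|Pv\|^2,\qquad\|Pf\|_*\le2M\|Pv\|,\qquad\|v\|\le2\|Pv\|. \tag{10}
$$

Thus $P$ is injective on $\mathcal N$. By (K), the map $PY\mapsto Y$ extends to a 2-Lipschitz map $g:\mathbb R^{kJ}\to V_J$.

Next let $\tau=\mu/(8M^2)$, and define on $P\mathcal N$

$$
S_a(PY)=PY-\tau D^{-1}PB(Y,a).
$$

By (10),

$$
\|S_a(PY)-S_a(PY')\|^2\le(1-\tau\mu+4\tau^2M^2)\|Pv\|^2=(1-\tau\mu/2)\|Pv\|^2 .
$$

By (K), $S_a$ extends to $(\mathbb R^{kJ},\|\cdot\|)$ with Lipschitz constant at most $1-\tau\mu/4$. Define

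$$
\beta_a(x)=\tau^{-1}D(x-S_a(x)).
$$

Then $\beta_a(PY)=PB(Y,a)$, and for all $x,z$,

$$
(\beta_a(x)-\beta_a(z))\cdot(x-z)\ge\frac\mu4\|x-z\|^2,\qquad\|\beta_a(x)-\beta_a(z)\|_*\le\frac2\tau\|x-z\|.
$$

Since $0\in\mathcal N$, we also have $\|\beta_a(0)\|_*=\|PB(0,a)\|_*\le2M$. These three bounds are preserved by convex combinations, so we may take $\beta(x,u)=\sum_a\phi_a(u)\beta_a(x)$. ∎

The next estimate compares the latent solution with the projection of an auxiliary trajectory.

**Proposition 2.** *Fix $P\in\Omega$ and an input $u$. Suppose that $Z\in L^2(0,T;V)\cap H^1(0,T;V')$ satisfies $\dot Z+R=\omega Z$ and $Z(0)=0$. Then the model of Proposition 1 satisfies*

$$
\|X_u-g(x_u)\|_T\le\|X_u-Y\|_T+C\|P(Z-Y)\|_T+C\|P(R-\bar B)\|_{*,T}. \tag{11}
$$

**Proof.** The function $z=PZ$ solves $\dot z+\beta(z,u)=\omega z+r$ with $z(0)=0$. By (9),

$$
r=\beta(PZ,u)-\beta(PY,u)+P(\bar B-R).
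$$

Hence $\|r\|_*\le A_0\|P(Z-Y)\|+\|P(R-\bar B)\|_*$, and (4) gives $\|x_u-PZ\|_T\le A_0e^{\omega T}\|r\|_{*,T}$. Finally, $g(PY)=Y$ implies

$$
\|X_u-g(x_u)\|\le\|X_u-Y\|+2\|P(Y-Z)\|+2\|PZ-x_u\|.\qquad∎
$$

### 3.3. The mean-square estimate

**Theorem 1.** *Assume (A1)–(A3), and use the mean-square criterion with any input distribution. For all integers $J\ge1$ and $n\ge\log_2(JL)$, there is an $A_0$-stable model with at most $CnJ$ states and error at most*

$$
C\,(q_n+2^{-n}+t_J).
$$

**Proof.** Apply Proposition 2 with $Z=X_u$ and $R=B(X_u,u)$. The functions $X_u-Y$ and $B(X_u,u)-\bar B$ do not depend on $P$. By Fubini's theorem and (5)–(8),

$$
\mathbb E\int\Big(\|P(X_u-Y)\|_T^2+\|P(B(X_u,u)-\bar B)\|_{*,T}^2\Big)\pi(du)\le C(\eta_n+t_J)^2 .
$$

With probability at least $3/4$, the integral is at most four times this bound. That event intersects $\Omega$. For any $P$ in the intersection, (6) and (11) give the result. ∎

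**Corollary 1.** *In the setting of Theorem 1, let $\psi:[-1,1]^r\to V$ be $\gamma$-Lipschitz for the maximum norm. Let $0<\varepsilon<1/2$, and suppose that $t_J\le\varepsilon$ and*

$$
\mathcal E\big(\|\operatorname{dist}_V(X_u,\operatorname{Ran}\psi)\|_T\big)\le\varepsilon .
$$

*Then there is an $A_0$-stable model with error at most $C\varepsilon$ and at most*

$$
CJ\big(r\log(2+\gamma/\varepsilon)+\log(JL/\varepsilon)\big)
$$

*states.*

**Proof.** The range of $\psi$ has an $\varepsilon$-net with at most $(2+\gamma/\varepsilon)^r$ points. Apply Theorem 1 with $n=\lceil r\log_2(2+\gamma/\varepsilon)+\log_2(JL/\varepsilon)\rceil$, for which $q_n\le2\varepsilon$. ∎

No encoder is needed, and the range of $\psi$ may have corners or self-intersections. Neither the error constant nor the stability constant depends on $\gamma$.

**Remark 1.** The bounds pass to any output $G(X)$ with $G$ Lipschitz on $V$. By [1, Proposition 4], an ODE model whose right-hand side is continuous and uniformly Lipschitz in the state is a limit of ANN models with the same number of states, uniformly over continuous inputs with values in $U$. For continuous inputs, our error bounds are therefore attained by ANN models as well. This gives no bound on the number of neurons, and we do not assert Definition 1 for the approximating networks.

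### 3.4. The worst-case estimate

The proof of Theorem 1 does not give a uniform bound. The norm of $P$ grows with the dimension of the bands, and an unfavourable input can exploit this. We use chaining in two ways: through finer nets when $q_n$ decays quickly, and through coarser nets when it decays slowly.

**Theorem 2.** *Assume (A1)–(A3), and use the worst-case criterion with any set of inputs. Let $J\ge1$ and $n=2^p\ge\log_2(JL)$, with $p\ge0$ an integer. There is an $A_0$-stable model with at most $CnJ$ states and error at most*

$$
C_L\Big(t_J+\min\Big\{\sum_{\ell=0}^{p}2^{(\ell-p)/2}\eta_{2^\ell},\ \sum_{\ell=p}^{\infty}2^{(\ell-p)/2}\eta_{2^\ell}\Big\}\Big), \tag{12}
$$

*where $C_L$ may also depend on $L$. In particular, if $q_n=O(n^{-s})$ with $s>0$, the minimum is $O(n^{-s})$ for $s\ne1/2$, and $O(n^{-1/2}\log n)$ for $s=1/2$.*

**Proof.** In this proof the constants may depend on $L$. Call the two sums in (12) $\Sigma_-$ and $\Sigma_+$, respectively.

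*Step 1: a chain of approximations.* For each $\ell\ge0$, repeat the choice of net and input grid in Sec. 3.1 with $2^\ell$ in place of $n$. For $\ell\ne p$, project the net onto $\mathcal S$ only. This gives nets $\mathcal N_\ell$ and functions $Y_\ell,\bar B_\ell$, with $Y_p=Y$ and $\bar B_p=\bar B$. Set $Y_{-1}=0$ and $\bar B_{-1}=0$.

Writing $X=X_u$, define

$$
\rho_\ell=(1+M)\|X-Y_\ell\|+2^{-2^\ell}(1+\|X\|)\quad(\ell\ge0),\qquad\rho_{-1}=(1+M)(1+\|X\|).
$$

Uniformly over $u\in\mathcal U$,

$$
\|\rho_\ell\|_T\le C\eta_{2^\ell}+Ct_J\mathbf 1_{\ell=p},\qquad\|\rho_{-1}\|_T\le C\eta_1, \tag{13}
$$

where the second bound uses $\eta_1\ge1/2$. Put

$$
\mathcal G_\ell=\mathcal N_\ell\cup\{\Lambda^{-2}B(Y,a):Y\in\mathcal N_\ell,\ a\in U_{2^\ell}\},\qquad\mathcal G_{-1}=\{0\}.
$$

The difference set $\mathcal D_\ell=\mathcal G_\ell-\mathcal G_{\ell-1}$ has at most $\exp(C2^\ell)$ elements.

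*Step 2: a uniform bound on $P$.* For $j<J$, let $W_j\subset H_j$ be the closed symmetric convex hull of the ball of radius $(\dim H_j)^{-1/2}$ and of the vectors

$$
2^{(p-\ell)/2}\,\frac{\Pi_jv}{|\Pi_jv|},\qquad \ell\ge0,\quad v\in\mathcal D_\ell,\quad\Pi_jv\ne0 .
$$

Empty bands are omitted. The probability that a standard Gaussian vector has an inner product larger than $t\sqrt n$ in absolute value with one of these vectors is at most

$$
\sum_{\ell\ge0}2\exp(C2^\ell-t^22^\ell/2).
$$

Integrating in $t$ gives $w(W_j)\le C\sqrt n$; the small ball contributes at most one.

Let $\nu_j$ be the norm whose unit ball is $W_j$, and define a continuous seminorm on $V$ by

$$
\nu(v)^2=\sum_{j<J}4^j\nu_j(\Pi_jv)^2 .
$$

Apply (G) to the intersection of each $W_j$ with the Euclidean unit ball. With probability at least $3/4$, we have $|P_jv|\le C(|v|+\nu_j(v))$ for all $j<J$ and $v\in H_j$. Fix $P\in\Omega$ with this property. Then

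$$
\|Pv\|\le C(\|v\|+\nu(v)),\qquad\|Pf\|_*\le C(\|f\|_*+\nu(\Lambda^{-2}f)) \tag{14}
$$

for all $v\in V$ and $f\in V'$.

By construction, $\nu(v)\le2^{(\ell-p)/2}\|v\|$ for $v\in\mathcal D_\ell$. The increment $Y_\ell-Y_{\ell-1}$ belongs to $\mathcal D_\ell$ and has norm at most $\rho_\ell+\rho_{\ell-1}$. By (7), $\Lambda^{-2}(\bar B_\ell-\bar B_{\ell-1})$ is a convex combination of elements of $\mathcal D_\ell$ obeying the same bound. Thus

$$
\nu(Y_\ell-Y_{\ell-1})+\nu\big(\Lambda^{-2}(\bar B_\ell-\bar B_{\ell-1})\big)\le2\cdot2^{(\ell-p)/2}(\rho_\ell+\rho_{\ell-1}). \tag{15}
$$

*Step 3: finer nets.* Suppose that $\Sigma_+<\infty$. Then $Y_\ell\to X$ in $L^2(0,T;V)$ and $\bar B_\ell\to B(X,u)$ in $L^2(0,T;V')$. Summing (15) over $\ell>p$ and using (13) gives

$$
\|\nu(X-Y)\|_T+\big\|\nu\big(\Lambda^{-2}(B(X,u)-\bar B)\big)\big\|_T\le C(\Sigma_++t_J).
$$

Proposition 2 with $Z=X$, together with (6), (7) and (14), bounds the error by $C(\Sigma_++t_J)$.

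*Step 4: coarser nets.* We now choose a comparison trajectory built only from the net. Let $Z$ solve the linear equation

$$
\dot Z+\Lambda^2Z=\Lambda^2F,\qquad Z(0)=0,\qquad F=Y+\omega\Lambda^{-2}Y-\Lambda^{-2}\bar B .
$$

Then

$$
(\partial_t+\Lambda^2)(Z-X)=(\Lambda^2+\omega)(Y-X)+B(X,u)-\bar B .
$$

Testing with $Z-X$ and using (6) and (7), we get $\|Z-Y\|_T\le C(\eta_n+t_J)$.

In band $j$, $Z$ is the convolution of $F$ with $4^je^{-4^jt}$, a kernel of mass at most one. Young's inequality for the norm $\nu_j$, summed over the bands, gives $\|\nu(Z)\|_T\le\|\nu(F)\|_T$. Moreover, $\nu(\Lambda^{-2}v)\le\nu(v)$. Summing (15) over $0\le\ell\le p$ therefore yields

$$
\|\nu(Z)\|_T+\|\nu(Y)\|_T\le C(\Sigma_-+t_J).
$$

By (14), $\|P(Z-Y)\|_T\le C(\Sigma_-+t_J)$.

Finally, $\dot Z+R=\omega Z$ with $R=\bar B+(\Lambda^2+\omega)(Z-Y)$. Since $P\Lambda^2=DP$,

$$
\|P(R-\bar B)\|_*\le(1+\omega)\|P(Z-Y)\| .
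$$

Proposition 2 bounds the error of the same model by $C(\Sigma_-+t_J)$. This proves (12). For the last assertion, use $\Sigma_+$ when $s>1/2$ and $\Sigma_-$ when $s\le1/2$. ∎

### 3.5. What determines the number of states?

The converse follows by quantizing the latent state.

**Proposition 3.** *Assume (A1)–(A3), with either criterion. Suppose that an $A$-stable model with $d\ge1$ states has error $E$. For $J\ge1$ and $0<\varepsilon<1/2$,*

$$
q_n\le E+t_J+\varepsilon\qquad\text{whenever}\qquad n\ge C_A\,d\,\big(J+\log(1/\varepsilon)\big),
$$

*where $C_A$ may also depend on $A$.*

**Proof.** The latent ball $\{\|x\|\le\rho\}$ has an $\varepsilon/(2A)$-net with at most $(1+4A\rho/\varepsilon)^d$ points. Let $\mathcal N$ consist of its image under $g$ and the origin.

When $\|x_u(t)\|\le\rho$, the distance from $X_u(t)$ to $\mathcal N$ is at most $\|X_u-g(x_u)\|+\varepsilon/2$. By (5), the remaining times form a fraction at most $C_A\rho^{-2}$ of $[0,T]$. At those times the distance is at most $\|X_u\|\le C2^J+\|Q_JX_u\|$. It suffices to take $\rho=C_A2^J/\varepsilon$ with a large enough constant. ∎

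Fix $A\ge A_0$, and let $e_d$ be the infimum of the errors of $A$-stable models with at most $d$ states. Put

$$
n(\varepsilon)=\min\{n\ge1:q_n\le\varepsilon\},\qquad d(\varepsilon)=\min\{d\ge1:e_d\le\varepsilon\}.
$$

**Corollary 2.** *Assume (A1)–(A3) and $t_J\le K2^{-\sigma J}$ for all $J$, with $\sigma>0$. For either criterion,*

$$
\sup\{s\ge0:e_d=O(d^{-s})\}=\sup\{s\ge0:q_n=O(n^{-s})\}.
$$

*For the mean-square criterion and $0<\varepsilon<1/2$, we also have*

$$
n(4\varepsilon)\le C'd(\varepsilon)\log\frac1\varepsilon,\qquad
d(C'\varepsilon)\le C'\Big(n(\varepsilon)+\log\frac1\varepsilon\Big)\log\frac1\varepsilon,
$$

*where $C'$ may also depend on $A,L,K,\sigma$.*

**Proof.** Choose $J=O(\log(1/\varepsilon))$ with $t_J\le\varepsilon$. Proposition 3 and Theorem 1 then give the two inequalities.

If $q_n=O(n^{-s})$, take $J=O(\log n)$ with $t_J\le n^{-s}$. Theorem 1 or 2 gives error $O(n^{-s}\log n)$ with $O(n\log n)$ states. Conversely, if $e_d=O(d^{-s})$, Proposition 3 gives compression error $O(d^{-s})$ with $O(d\log d)$ bits. Both sequences are nonincreasing, and logarithmic factors do not affect the suprema. ∎

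The hypothesis on $t_J$ holds whenever $\mathcal E(\|\Lambda^\sigma X_u\|_T)<\infty$ for some $\sigma>0$.

## 4. Optimality of the results

### 4.1. Test case 1: Memory at many time scales

One might hope that the bands could share their latent coordinates. For stable models they cannot, even if each input excites only one band.

**Theorem 3.** *Let $J\ge1$ and $n\ge\max\{4,\log_2J\}$ be integers. There are a finite-dimensional model (2), with*

$$
m=\mu=M=1,\qquad\omega=0,\qquad T=2,\qquad L=2^{n+1}J,\qquad t_J=0,
$$

*and an input distribution for which the following hold in mean square.*

1. *For each $\varepsilon\in(0,1)$, we have $n(\varepsilon)\le C_\varepsilon n$, with $C_\varepsilon$ depending only on $\varepsilon$.*
2. *Every $A$-stable model with at most $c_AnJ$ states has error at least $c$. Here $c>0$ is absolute and $c_A>0$ depends only on $A$.*

**Proof.** Give each $H_j$, $j<J$, an orthonormal basis $e_{j,i}$, $1\le i\le2^n$. Let $B(X,u)=\Lambda^2X-b(u)$, where $b$ is piecewise linear on equally spaced nodes, with $b(0)=0$ and $b(u_{j,i})=2^je_{j,i}$ at the other nodes. The stated constants follow.

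To draw an input, choose $j$ uniformly and put $\tau=4^{-j}$. Divide $[0,2]$ into periods of length $2\tau$. In each period choose $i$ uniformly and independently, apply $u_{j,i}$ during the first half, and apply $0$ during the second.

The vector $\Lambda X$ is a combination of the directions chosen so far. The coefficient from $l$ periods earlier lies in $[0,e^{1-2l}]$. We obtain an $\varepsilon$-net by recording $j$, the last $O(\log(2/\varepsilon))$ indices, and suitably rounded values of their coefficients. This proves the first assertion.

For the second, constants denoted by $C$ depend only on $A$. Fix $\theta\in(0,1/2)$, to be chosen below. For a given $j$, call a latent coordinate *slow*, *intermediate* or *fast* according as its entry in $D$ lies below, in or above $[\theta/\tau,\,1/(\theta\tau)]$. Let $d_j$ be the number of intermediate coordinates.

Choose a period uniformly, condition on the preceding input, and shift that period to $[0,2\tau]$. Let $x^i,X^i$ be the trajectories corresponding to the next index $i$. By (5) and Markov's inequality, with probability at least $1/2$ over the period and the preceding input,

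$$
2^{-n}\sum_i\int_0^{2\tau}\|x^i\|^2dt\le C\tau .
$$

In that case there is $t_*\in[\tau,3\tau/2]$ such that at least half of the indices satisfy

$$
\int_0^{2\tau}\|x^i\|^2dt\le C\tau,\qquad\|x^i(t_*)\|\le C .
$$

Since $\|\dot x^i\|_*\le A(1+\|x^i\|)$, these indices also satisfy $\|x^i(t_*)-x(0)\|_*\le C\tau$. In the Euclidean norm, it follows that:

- the slow part of $x^i(t_*)-x(0)$ is at most $C\sqrt{\theta\tau}$;
- its intermediate part is at most $C\sqrt{\tau/\theta}$;
- the fast part of $x^i(t_*)$ is at most $C\sqrt{\theta\tau}$.

Partition the intermediate ball into at most $(C/\theta)^{d_j}$ cells of diameter $\sqrt{\theta\tau}$. Suppose that

$$
(C/\theta)^{d_j}\le2^{n-2}. \tag{16}
$$

Then at least a quarter of all indices can be grouped into disjoint pairs $i,i'$ with $|x^i(t_*)-x^{i'}(t_*)|^2\le C\theta\tau$. The two inputs agree on $[t_*,2\tau]$, so (4) gives

$$
\int_{t_*}^{2\tau}\|g(x^i)-g(x^{i'})\|^2dt\le C\theta\tau .
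$$

On the same interval, however,

$$
\|X^i-X^{i'}\|=\sqrt2\,(1-e^{-1})e^{-(t-\tau)/\tau}\ge\tfrac14 .
$$

Choose $\theta$ small, depending only on $A$. The integrated squared errors of each pair then sum to at least $\tau/256$. Averaging over indices and periods bounds the error, conditional on $j$, from below by an absolute constant.

Each coordinate is intermediate for at most $C\log(1/\theta)$ values of $j$, so $\sum_jd_j\le Cd\log(1/\theta)$. If $d\le c_AnJ$ with $c_A$ small, then (16) holds for at least half of the values of $j$. ∎

In this example, Theorem 1 reaches any fixed accuracy with $O(nJ)$ states, and this order is necessary. A linear subspace needs dimension of order $2^nJ$ for small error. Indeed, by convexity and symmetry, the second-moment matrix of $\Lambda X$ is at most $(2^nJ)^{-1}I$, while its trace is bounded below.

### 4.2. Test case 2: Compression in the wrong norm

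Snapshots are often compressed in $H$. This can hide the variables that drive the output. The next lower bound applies to reduced models with no stability restriction.

**Theorem 4.** *For all sufficiently large $N$ and all $\delta=2^{-j}\le N^{-2}$, there is a model (2) on $H=\mathbb R\times\mathbb R^N$, with $m=\mu=T=1$, $M=2$, $\omega=0$ and $L=2N$, having the following properties.*

1. *Every reachable state lies within $H$-distance $\delta$ of the segment $[-1,1]\times\{0\}$.*
2. *Every model (1) with $d<N$, with $f,g$ continuous and $f$ uniformly Lipschitz in $x$, has worst-case $L^2(0,1)$ error at least $cN^{-2}$ in the first coordinate. The constant $c>0$ is absolute.*

**Proof.** Let $v:[0,1]\to\mathbb R^N$ be piecewise linear, taking the values $0$ and $\pm e_i/2$ at equally spaced nodes. Write $X=(a,z)$, and set

$$
\|X\|^2=a^2+\delta^{-2}|z|^2,\qquad
B(X,u)=\big(a-1+\delta^{-1}v(u)\cdot z,\ \ \delta^{-2}z-\delta^{-1}a\,v(u)\big).
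$$

The coupling is skew-symmetric, and (A1)–(A3) hold with the stated constants. With $\zeta=z/\delta$, the equations become

$$
\dot a=1-a-v\cdot\zeta,\qquad\delta^2\dot\zeta=av-\zeta .
$$

The energy estimate gives $|a|\le1$, and the second equation gives $|\zeta|\le1/2$. This proves the first assertion.

For $\vartheta\in\mathbb R^N$ with $|\vartheta|_1=1$, consider the relaxed input that gives weight $|\vartheta_i|$ to the node with $v=\operatorname{sign}(\vartheta_i)e_i/2$. In each model it acts through the corresponding average of right-hand sides. This average depends continuously on $\vartheta$, and in the HF model it amounts to $v=\vartheta/2$.

Rapid switching approximates such trajectories uniformly, in both models at once. A worst-case error bound therefore extends to piecewise constant relaxed inputs.

We construct two inputs, labelled $\pm$, in rounds of length $(N+2)\delta^2$. In each round we apply $\pm\vartheta$ for time $\delta^2$, then $\vartheta$ for time $\delta^2$, and then $v=0$ for time $N\delta^2$.

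Suppose that the two latent states agree at the start of a round. Since $d<N$, the Borsuk–Ulam theorem provides $\vartheta$ for which they agree again after the first phase. They then agree for the rest of the round. By induction, the reduced outputs coincide outside the first phases.

At the start of each round, $|\zeta|\le e^{-N}$. Also $|\dot a|\le3$. Solving the equation for $\zeta$ gives

$$
\int_{\rm round}v\cdot\zeta\,dt=\delta^2\Big(\frac{a|\vartheta|^2}{4}\Big[\frac2e\pm(1-e^{-1})^2\Big]+O(e^{-N}+\delta^2)\Big),
$$

where $a$ is evaluated at the start of the round. On that round define

$$
\gamma_\pm=\frac{|\vartheta|^2}{4(N+2)}\Big[\frac2e\pm(1-e^{-1})^2\Big].
$$

Then $0\le\gamma_\pm\le1$. Since $|\vartheta|^2\ge1/N$, we also have $\gamma_+-\gamma_-\ge cN^{-2}$. Summing over the rounds yields

$$
a_\pm(t)=\int_0^t\big(1-(1+\gamma_\pm)a_\pm\big)ds+O(e^{-N}+N\delta^2).
$$

By Gronwall's lemma, $a_\pm$ lies within $O(N^{-3})$ of the solution of $\dot{\bar a}_\pm=1-(1+\gamma_\pm)\bar a_\pm$ with $\bar a_\pm(0)=0$. Now $\bar a_+\ge(1-e^{-2t})/2$, and

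$$
\frac d{dt}(\bar a_--\bar a_+)=-(1+\gamma_-)(\bar a_--\bar a_+)+(\gamma_+-\gamma_-)\bar a_+ .
$$

Thus $a_--a_+\ge cN^{-2}$ on $[1/2,1]$ for large $N$. The reduced outputs coincide on at least half of this interval, so one of the two inputs produces the claimed error. ∎

## 5. Conclusions and perspectives

For parabolic models satisfying (A1)–(A3), compressibility in the energy norm guarantees a closed and stable latent equation. In mean square, the cost is a constant factor in the error and $O(n)$ states per frequency band, where $n$ is the number of bits per snapshot. This number of states is optimal in general for stable models. Under mild additional regularity, the convergence exponent of such models can be read from the snapshots alone, both in mean square and in the worst case. This gives a precise form to the premise of [1], and Theorem 4 shows that the choice of norm is part of it.

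Several questions remain open. Our construction uses evaluations of $B$ on a net that can have $2^n$ points. It does not show that a small network represents the latent equation, or that training finds one. We also do not know whether the factor $\log(2+\gamma/\varepsilon)$ in Corollary 1 is necessary. Finally, the constants deteriorate as $M/\mu$ or $\omega T$ grows, so hyperbolic equations and the limit of vanishing viscosity require other ideas.
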